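\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}

\title{\bf Exact and Second-Order Transfer Guarantees\\ for Cascade Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the return that a reinforcement learning policy loses when it is trained on a reduced order model and then run on a cascade system, whose inner loop tracks its commands only approximately. Rabiei, Mishra and Paternain bounded the normalized loss by a quantity of order $H\epsilon$, where $H$ is the effective horizon and $\epsilon$ is the tracking error. We first determine the exact worst-case loss under their assumptions, for all values of the parameters. For contracting inner loops, we then replace their hypothesis on the deployed reference by a quantity computed in the reduced order model. Our main result concerns smooth dynamics with noise such as Gaussian noise. If the error is bounded in fourth moment and the commands stay clear of their limits, an optimal policy loses only $O(\sqrt H\epsilon^2)$. The admissible error thus grows from $H^{-1}$ to $H^{-1/4}$, past the level $H^{-1/2}$ at which trajectories of the two systems can be told apart. We prove matching upper and lower bounds for every moment order, with and without saturation.
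\end{abstract}

\section{Introduction}

Reinforcement learning (RL) needs many samples, so controllers are often trained on simplified simulators. Cascade systems offer a natural simplification. An inner state, such as the attitude of a quadrotor, is treated as an input during training, and a classical controller tracks that input after deployment. The question is how much return this architecture gives up.

Rabiei, Mishra and Paternain \cite{rmp24} gave an answer for input-to-state stable inner loops, and later treated safety probabilities \cite{rmp26}. As in the simulation lemma \cite{ks}, they add up one-step total variation errors. For a horizon $H$ and a tracking error $\epsilon$, the resulting loss is of order $H\epsilon$, measured as a fraction of the range of returns. Lobel and Parr \cite{lp} found the tight simulation lemma for uniformly bounded model errors, and it has the same order for small errors.

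Two ways of doing better are known in other settings. One compares whole trajectories in Hellinger distance or relative entropy \cite{fbm}, or uses the law of total variance \cite{lh,amk}. With Gaussian noise this leads to $\sqrt H\epsilon$. The other uses the flatness of a smooth function at its maximum. It gives quadratic suboptimality in linear quadratic control \cite{mtr}, and fast statistical rates under curvature or growth conditions \cite{dw,wbg}. Separately, penalizing model error to obtain a lower bound on the true return is a standard idea in model-based RL \cite{mopo}.

This work improves the main theorem of \cite{rmp24} in three ways.
\begin{enumerate}
\item Under the same assumptions we find the exact worst-case loss (Theorem~\ref{th:exact}). This also corrects one term of the earlier bound and removes an independence condition used in its proof.
\item For contracting inner loops, we show that it suffices to measure the variation of the reference in the reduced order model. This gives the smallest penalty on that variation which certifies transfer (Theorem~\ref{th:sim}).
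\item For smooth noisy dynamics we prove a bound of order $\sqrt H\epsilon^2$ away from saturation (Theorem~\ref{th:second}). We determine the worst-case order for every moment condition on the error (Theorem~\ref{th:rates}).
\end{enumerate}
The third item joins the two mechanisms above by reflecting the inner state through its command. It needs no stability of the outer dynamics and no continuity of the reward or the policy. To our knowledge, the rate $\sqrt H\epsilon^2$ and its optimality are new. Some hypothesis beyond those of \cite{rmp24} is necessary for it, by the first item.

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:main} states the guarantees, and Section~\ref{sec:quad} evaluates them for a quadrotor. The proofs are in the appendix.

\section{Problem Statement}\label{sec:problem}

The outer state $S_t$ and the outer action $A_t$ lie in Borel subsets $\mathcal S$ and $\mathcal A$ of Euclidean spaces. The inner state $X_t$ and its command $X_t^\star$ lie in a closed set $\X\subseteq\R^m$. In the reduced order model, $S_{t+1}$ is drawn from a kernel $\PP_R(\cdot\mid S_t,A_t,X_t^\star)$. In the full state system, a controller $U_t=K(X_t^\star,X_t)$ drives the inner state, and the tracking error is $e_t=X_t^\star-X_t$. The subscripts $R$ and $K$ distinguish the two systems. All model data are Borel measurable and $\|\cdot\|$ is the Euclidean norm.

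Write $Y_t=(X_0,S_{0:t},A_{0:t},X^\star_{0:t})$ and $Y_{-1}=X_0$. A policy $\pi$ draws $(A_t,X_t^\star)$ from $(Y_{t-1},S_t)$ using fresh randomness. This includes the policies of \cite{rmp24}, which use $S_t$ only. In the reduced order model $X_0$ is merely a recorded variable. For $\gamma\in(0,1)$ let
\[
V_i^\pi=\E_i\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t,X_t^\star)\Big],\quad i\in\{R,K\},\qquad V_R^\star=\sup_\pi V_R^\pi .
\]
The reward is evaluated at the command, as in the proofs of \cite{rmp24}. We call $\pi$ optimal if $V_R^\pi=V_R^\star$. The next three assumptions collect Assumptions 1--5 of \cite{rmp24}. In them, $\F_t$ is the $\sigma$-algebra generated by $Y_t$ and $X_{0:t}$.

\begin{assumption}\label{as:reward}
There is $B>0$ with $|r|\le B$.
\end{assumption}

\begin{assumption}\label{as:cascade}
The pair $(S_0,X_0)$ has the same law in both systems. In the full state system, given $\F_t$, the law of $S_{t+1}$ is $\PP_R(\cdot\mid S_t,A_t,X_t)$ and the law of $X_{t+1}$ depends only on $(X_t,U_t)$.
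\end{assumption}

\begin{assumption}\label{as:lip}
There is $L>0$ with $\|\PP_R(\cdot\mid s,a,x)-\PP_R(\cdot\mid s,a,x')\|_1\le L\|x-x'\|$ for all $s,a,x,x'$.
\end{assumption}

Here $\|\cdot\|_1$ is twice the total variation distance, which is the convention in the proofs of \cite{rmp24}. As there, Assumption~\ref{as:cascade} allows the inner and outer noises to be correlated. The effective horizon and the normalized loss are
\[
H=\sum_{t\ge0}\gamma^{t+1}=\frac{\gamma}{1-\gamma},\qquad
D^\pi=\frac{1-\gamma}{2B}\big(V_R^\pi-V_K^\pi\big)\in[-1,1].
\]

\section{Transfer Guarantees}\label{sec:main}

\subsection{The exact worst case}

We begin with the tracking hypotheses of \cite[Assumptions 6 and 7]{rmp24}.

\begin{assumption}\label{as:iss}
There are a matrix $P\succ0$ and constants $\alpha\in(0,1)$, $\beta>0$, $C>0$ such that, for $t\ge1$,
\[
\E_K\|e_t\|_P\le\alpha\,\E_K\|e_{t-1}\|_P+\beta\,\E_K\|X_t^\star-X_{t-1}^\star\|_P,
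\qquad \E_K\|X_t^\star-X_{t-1}^\star\|_P\le C .
\]
\end{assumption}

Throughout, we rescale $P$ and $C$ so that $\lambda_{\min}(P)=1$, and set $\rho=\sqrt{\lambda_{\max}(P)}$. Then $\|x\|\le\|x\|_P\le\rho\|x\|$. Iterating the assumption gives $\E_K\|e_t\|\le\epsilon_t$, where
\begin{equation}\label{eq:eps}
\epsilon_0=\E_K\|e_0\|,\qquad \epsilon_t=\rho\alpha^t\epsilon_0+\beta C\,\frac{1-\alpha^t}{1-\alpha}\quad(t\ge1).
\end{equation}

The argument in \cite{rmp24} treats $X_t$ as independent of $X_t^\star$, which generally fails under feedback. The next proposition avoids that step. It is a pathwise form of the overlap, or maximal coupling, argument used in \cite{lp}.

\begin{proposition}\label{pr:overlap}
Under Assumptions \ref{as:cascade} and \ref{as:lip}, for every policy there are $\F_t$-measurable weights $1=M_0\ge M_1\ge\dots\ge0$ such that
\begin{align}
\E_K[M_t\varphi(Y_t)]&\le\E_R[\varphi(Y_t)] &&\text{for all }\varphi\ge0,\label{eq:dom}\\
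\big|\E_K\varphi(Y_t)-\E_R\varphi(Y_t)\big|&\le\min\Big\{1,\frac L2\sum_{k<t}\E_K\big[M_k\|e_k\|\big]\Big\} &&\text{for all }0\le\varphi\le1.\label{eq:tv}
\end{align}
If for each $(s,a)$ the measures $\PP_R(\cdot\mid s,a,x)$, $x\in\X$, have the same null sets, then $M_t>0$ almost surely.
\end{proposition}
\begin{proof}See Appendix~\ref{ap:overlap}.\end{proof}

Discarding the weights gives the upper bound in the next theorem. The substance of the theorem is that this bound is attained.

\begin{theorem}\label{th:exact}
Under Assumptions \ref{as:reward}--\ref{as:iss},
\begin{equation}\label{eq:Gamma}
|D^\pi|\le\Gamma:=(1-\gamma)\sum_{t\ge1}\gamma^t\min\Big\{1,\frac L2\sum_{k<t}\epsilon_k\Big\}.
\end{equation}
For every choice of $B,L,\gamma,P,\alpha,\beta,C$ and $\epsilon_0\ge0$, there are a system with finitely many outer states and an optimal policy that satisfy these assumptions and have $D^\pi=\Gamma$.
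\end{theorem}
\begin{proof}See Appendix~\ref{ap:exact}.\end{proof}

We always have $\Gamma<1$. Dropping the minimum and summing the geometric series shows that also
\begin{equation}\label{eq:lin}
\Gamma<\Gamma_{\rm lin}:=\frac L2\sum_{k\ge0}\gamma^{k+1}\epsilon_k
=\frac{L\gamma}{2(1-\gamma\alpha)}\Big(H\beta C+\big(1+\gamma\alpha(\rho-1)\big)\epsilon_0\Big).
\end{equation}
In our normalization, the bound stated in \cite[Theorem 1]{rmp24} is $\Gamma_{\rm lin}-\frac L2\gamma(1-\gamma)\epsilon_0$. The subtracted term comes from evaluating $\sum_{t\ge1}\gamma^t$ as $\gamma^2/(1-\gamma)$. Since $\Gamma/\Gamma_{\rm lin}\to1$ as $L\to0$, that statement fails for small $L$ whenever $\epsilon_0>0$. We therefore use $\Gamma_{\rm lin}$ as its corrected form.

\subsection{A guarantee computed in the reduced order model}

The constant $C$ describes the policy running on the full state system, which is the system one hoped not to simulate. The same is true of the variation bounds in \cite{rmp26}. We can dispense with $C$ if stability is a property of the inner loop itself.

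\begin{assumption}\label{as:contr}
There are $P\succ0$ and $\alpha\in(0,1)$ with $\E_K[\|X_{t+1}-X_t^\star\|_P\mid\F_t]\le\alpha\|e_t\|_P$ for all $t$.
\end{assumption}

This is the first inequality of Assumption~\ref{as:iss}, required for every constant reference and every initial inner state. It holds for the proportional loop
\begin{equation}\label{eq:prop}
X_{t+1}=\alpha X_t+(1-\alpha)X_t^\star
\end{equation}
used in the experiments of \cite{rmp24}.

\begin{theorem}\label{th:sim}
Let Assumptions \ref{as:reward}--\ref{as:lip} and \ref{as:contr} hold. Set $X_{-1}^\star=X_0$ and $d_t=\E_R\|X_t^\star-X_{t-1}^\star\|_P$. Then \eqref{eq:Gamma} holds for every policy with $\epsilon_k$ replaced by $\sum_{i\le k}\alpha^{k-i}d_i$. In particular,
\begin{equation}\label{eq:penalty}
V_K^\pi\ge\E_R\Big[\sum_{t\ge0}\gamma^t\big(r(S_t,A_t,X_t^\star)-\lambda\|X_t^\star-X_{t-1}^\star\|_P\big)\Big],
\qquad\lambda=\frac{BLH}{1-\gamma\alpha}.
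\end{equation}
No smaller $\lambda$ is valid for all such systems.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:sim}.\end{proof}

Penalizing changes of the command was suggested in \cite{rmp24}. Theorem~\ref{th:sim} identifies the weight at which the training objective becomes a lower bound on the deployed return.

\subsection{A second-order guarantee}

So far we have not used the optimality of the policy. It helps when the dynamics are smooth and noisy, which is the case that motivates Assumption~\ref{as:lip} in \cite{rmp24}.

\begin{assumption}\label{as:smooth}
The reward does not depend on $x$. The measure $\PP_R(\cdot\mid s,a,x)$ is the law of $F(s,a,g(s,a,x)+W)$, where $F$ is measurable and the following hold.
\begin{enumerate}
\item[(a)] For each $(s,a)$, the map $g=g(s,a,\cdot):\R^m\to\R^d$ satisfies, for all $x$ and $h$,
\[
\|g(x+h)-g(x)\|\le\ell\|h\|,\qquad\|g(x+h)+g(x-h)-2g(x)\|\le\kappa\|h\|^2 .
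\]
\item[(b)] The noise $W$ has a density $f>0$. With $R_u=f(\cdot-u)/f$, there is $\zeta:\R^d\to\R^d$ such that
\[
\|u^\top\zeta\|_{L^2(f)}\le\|u\|\ \text{ for all }u,\qquad
\|R_u-1-u^\top\zeta\|_{L^2(f)}\le\|u\|^2\ \text{ for }\|u\|\le1 .
\]
\end{enumerate}
\end{assumption}

Standard Gaussian noise satisfies (b) with $\zeta(w)=w$, because the square of the second norm is $e^{\|u\|^2}-1-\|u\|^2\le\|u\|^4$. By Taylor's formula, so does any $C^2$ density with $\|\nabla\log f\|\le\frac12$ and $\|\nabla^2\log f\|\le\frac14$, with $\zeta=-\nabla\log f$. This covers logistic and Student noise after rescaling. The map $F$ allows noiseless coordinates and absorbing states. Splitting a shift into small steps shows that $\|f(\cdot-u)-f\|_1\le\|u\|$, so Assumption~\ref{as:lip} holds with $L=\ell$.

The idea is the following. The point $X_t^\star+e_t$ is the mirror image of $X_t$ through the command. If it is an admissible command, it cannot be better than an optimal one. The loss at $X_t$ is then at most a second difference. Accordingly, define
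\[
\omega_t=\operatorname{dist}(X_t^\star+e_t,\X)\le\|e_t\|,\qquad
\chi_t=\min\big\{1,\ \ell\omega_t+(\kappa+11\ell^2)\|e_t\|^2\big\}.
\]
Note that $\omega_t=0$ unless the command is within $\|e_t\|$ of the boundary of $\X$. To cover imperfect training, let $V^\star$ and $Q^\star$ be the optimal value functions of the reduced order model and set
\[
\eta=\frac{1-\gamma}{2B}\sum_{t\ge0}\gamma^t\,\E_K\big[V^\star(S_t)-Q^\star(S_t,A_t,X_t^\star)\big].
\]

\begin{theorem}\label{th:second}
Under Assumptions \ref{as:reward}, \ref{as:cascade} and \ref{as:smooth}, for every policy and every $q\in[1,2]$,
\begin{equation}\label{eq:second}
0\le\frac{1-\gamma}{2B}\big(V_R^\star-V_K^\pi\big)\le2\eta+\Lambda_q+\Lambda_q^q,
\qquad\Lambda_q=\Big(\sum_{t\ge0}\gamma^{t+1}\E_K\chi_t^q\Big)^{1/q}.
\end{equation}
If $\pi$ is optimal then $\eta=0$, and hence $0\le D^\pi\le\Lambda_q+\Lambda_q^q$.
\end{theorem}
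\begin{proof}See Appendix~\ref{ap:second}.\end{proof}

To read off rates, fix $p\ge1$ and suppose that
\begin{equation}\label{eq:moment}
\E_K\|e_t\|^p\le\epsilon^p\quad\text{for all }t.
\end{equation}
If Assumption~\ref{as:iss} holds with $L^p$ norms in place of means, induction gives \eqref{eq:moment} with
\[
\epsilon=\max\big\{(\E_K\|e_0\|_P^p)^{1/p},\ \beta C/(1-\alpha)\big\}.
\]
Let $\mathcal C_1$ be the class of systems, each with an optimal policy, that satisfy \eqref{eq:moment} and Assumptions \ref{as:reward}, \ref{as:cascade} and \ref{as:smooth} with $\kappa\le\ell^2$. The last condition can always be met by enlarging $\ell$. Let $\mathcal C_2\subset\mathcal C_1$ be the unsaturated class, in which $\omega_t=0$ almost surely for all $t$. It contains every member with $\X=\R^m$.

\begin{theorem}\label{th:rates}
Let $\gamma\ge\frac12$, $p\ge1$, $\ell,\epsilon>0$ and $\delta=\ell\epsilon$. For $j\in\{1,2\}$,
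\[
\frac1{72}\min\{1,\Psi_j\}\le\sup_{\mathcal C_j}D^\pi\le24\min\{1,\Psi_j\},\qquad
\Psi_j=\begin{cases}
H\delta^p,&p\le j,\\
H^{j/p}\delta^j,&j\le p\le2j,\\
H^{1/2}\delta^j,&p\ge2j.
\end{cases}
\]
The lower bounds hold with Gaussian noise, unique optimal commands, and the loop \eqref{eq:prop} for any given $\alpha\in(0,1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:rates}.\end{proof}

For $p=1$ both classes have the order $H\delta$ of \cite{rmp24}. With saturation and $p\ge2$ the order is $\sqrt H\delta$, which for Gaussian noise also follows from the known relative entropy argument. Without saturation and with $p\ge4$ it is $\sqrt H\delta^2$. So neither the fourth moment nor the condition on saturation can be dropped from this last rate. We have not optimized the numerical constants.

No bound that uses only the distance between the two trajectory laws can give the rate $\sqrt H\delta^2$. Appendix~\ref{ap:rates} gives an example in which, for $H^{-1/2}\ll\delta\ll H^{-1/4}$, their total variation distance over $\lceil H\rceil$ steps tends to one while the loss tends to zero.

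\section{Quadrotor Example}\label{sec:quad}

We evaluate the bounds for the planar quadrotor of \cite{rmp24}. The numbers below come from the formulas, not from simulations.

The vehicle has unit mass, thrust offset $T\in[-1,1]$ and attitude $\theta\in\X=[-\pi/8,\pi/8]$. The attitude follows \eqref{eq:prop} with $\alpha=e^{-K_p\Delta t}$, and the reward depends only on position. We add Gaussian noise of covariance $\sigma^2\Delta t\,I$ to the velocity update. We also send the vehicle to an absorbing state when it leaves the arena, so that the reward is bounded. Assumption~\ref{as:smooth} then holds with
\[
g=\frac{\sqrt{\Delta t}}{\sigma}(9.81+T)(\sin\theta,\cos\theta)^\top,\qquad\ell=\kappa=\frac{10.81\sqrt{\Delta t}}{\sigma},
\]
and Assumption~\ref{as:lip} holds with $L=\sqrt{2/\pi}\,\ell$.

Suppose that an optimal policy changes its command by at most $C$ per step, and that $|e_0|\le\epsilon:=C/(1-\alpha)$. Then $|e_t|\le\epsilon$ for all $t$. Let $\vartheta$ be the expected discounted fraction of time that the deployed command spends within $\epsilon$ of $\pm\pi/8$. Minkowski's inequality gives
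\begin{equation}\label{eq:quad}
\Lambda_2\le\sqrt H\big(\ell\epsilon\sqrt\vartheta+(\ell+11\ell^2)\epsilon^2\big).
\end{equation}
For comparison, taking $\epsilon_t=\epsilon$ gives $\Gamma_{\rm lin}=LH\epsilon/2$. The chain rule bounds the relative entropy of the two laws of $Y_t$ by $t\ell^2\epsilon^2/2$, so Pinsker's and Jensen's inequalities give $|D^\pi|\le\sqrt H\ell\epsilon/2$. For $\gamma=0.995$, $\ell=1$ and $\vartheta=0$, the bounds on $D^\pi$ are as follows.

\begin{center}
\begin{tabular}{lcccc}
\toprule
$\epsilon$ (rad)&$\Gamma_{\rm lin}$&Theorem \ref{th:exact}&Pinsker&Theorem \ref{th:second}\\
\midrule
$0.02$&$1.6$&$0.74$&$0.14$&$0.072$\\
$0.01$&$0.79$&$0.57$&$0.071$&$0.017$\\
$0.001$&$0.079$&$0.079$&$0.0071$&$0.00017$\\
\bottomrule
\end{tabular}
\end{center}

If $\Delta t\to0$ with $H\Delta t$, $\sigma$ and $\epsilon$ fixed, then $\Gamma_{\rm lin}$ diverges like $\Delta t^{-1/2}$, whereas \eqref{eq:quad} stays bounded. We do not claim that the policy trained in \cite{rmp24} meets these conditions on the commands.

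\section{Conclusion}

We determined the exact worst-case loss of transferring a policy to a cascade system under the assumptions of \cite{rmp24}. For contracting inner loops, we gave a certificate that needs only reduced order rollouts. For smooth noisy systems, optimality of the policy lowers the loss from order $H\epsilon$ to order $\sqrt H\epsilon^2$. This rate is the best possible, and Theorem~\ref{th:rates} shows how it deteriorates under saturation and under heavy-tailed tracking errors.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{pr:overlap}}\label{ap:overlap}

Let $\nu_t=\PP_R(\cdot\mid S_t,A_t,X_t)$ and $\nu_t^\star=\PP_R(\cdot\mid S_t,A_t,X_t^\star)$. Let $a_t:\mathcal S\to[0,1]$ be the density of the minimum $\nu_t\wedge\nu_t^\star$ with respect to $\nu_t$. Since the spaces are Borel, it can be chosen jointly measurable in all its arguments. Set $M_0=1$ and $M_{t+1}=M_ta_t(S_{t+1})$. If $\nu_t\ll\nu_t^\star$, then $a_t>0$ holds $\nu_t$-almost everywhere. This proves the last claim.

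We prove \eqref{eq:dom} by induction. At $t=0$ it is an equality. Given $\varphi\ge0$, let $\bar\varphi(Y_t,s')$ be the average of $\varphi(Y_{t+1})$ over the policy's choice at time $t+1$ when $S_{t+1}=s'$. This function is the same in both systems. By Assumption~\ref{as:cascade},
\[
\E_K[M_{t+1}\varphi(Y_{t+1})]
=\E_K\Big[M_t\int\bar\varphi(Y_t,\cdot)\,d(\nu_t\wedge\nu_t^\star)\Big]
\le\E_K\Big[M_t\int\bar\varphi(Y_t,\cdot)\,d\nu_t^\star\Big].
\]
The last integral is a nonnegative function of $Y_t$. By the induction hypothesis, the right side is at most $\E_R\int\bar\varphi\,d\nu_t^\star=\E_R\varphi(Y_{t+1})$.

The mass of $\nu_k\wedge\nu_k^\star$ is $1-\frac12\|\nu_k-\nu_k^\star\|_1$. Assumption~\ref{as:lip} therefore gives $\E_K[M_k-M_{k+1}]\le\frac L2\E_K[M_k\|e_k\|]$. For $0\le\varphi\le1$ we obtain
\[
\E_K\varphi\le\E_K[M_t\varphi]+\E_K[1-M_t]\le\E_R\varphi+\frac L2\sum_{k<t}\E_K[M_k\|e_k\|].
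\]
Applying this to $1-\varphi$ as well yields \eqref{eq:tv}. \qed

\subsection{Proof of Theorem \ref{th:exact}}\label{ap:exact}

Apply \eqref{eq:tv} to $\varphi=\frac12+r(S_t,A_t,X_t^\star)/(2B)$ and use $\E_K[M_k\|e_k\|]\le\epsilon_k$. Multiplying by $(1-\gamma)\gamma^t$ and summing gives \eqref{eq:Gamma}.

For equality, we build a system whose tracking error is concentrated on the trajectories that have not yet failed. Let $q_t=\max\{0,1-\frac L2\sum_{k<t}\epsilon_k\}$, and let $N$ be the first index with $q_N=0$. It is finite because $\epsilon_k\ge\beta C$ for $k\ge1$. Let $h_0$ be a unit eigenvector of $P$ for its largest eigenvalue, and let $h_1=h_2=\cdots$ be one for its smallest. In $\X=\R^m$ define
\[
y_0=0,\qquad y_t=y_{t-1}+\frac{C}{q_t}h_t\quad(1\le t<N),\qquad x_t=y_t-\frac{\epsilon_t}{q_t}h_t\quad(0\le t<N).
\]
The points $y_t$ are distinct.

There is a single outer action. The outer states are $(t,+)$ and $(t,-)$ for $0\le t<N$, with rewards $B$ and $-B$. The states $(t,-)$ are absorbing, and we call them failed. The controller is $U=X^\star$. At each step a fresh uniform variable $\xi\in[0,1)$ drives both transitions.
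\begin{itemize}
\item From $(t,+)$ with input $x$, the outer state moves to $(t,-)$ if $\xi<\frac L2\|x-y_t\|$. Otherwise it moves to $(\min\{t+1,N-1\},+)$.
\item If $(X,U)=(x_t,y_t)$ for some $t\le N-2$ and $\xi\ge\frac L2\|x_t-y_t\|$, the next inner state is $x_{t+1}$. In all other cases it is $U$.
\end{itemize}
Start from $S_0=(0,+)$ and $X_0=x_0$. Assumptions \ref{as:reward} and \ref{as:cascade} hold. So does Assumption~\ref{as:lip}, because the failure probability is $\frac L2$-Lipschitz in $x$. Let $\pi$ command $y_t$ in $(t,\pm)$. In the reduced order model it never fails, so it is optimal.

Consider the full state system. By induction, a trajectory that has not failed by time $t$ has $(X_t,X_t^\star)=(x_t,y_t)$, and a failed one has $X_t=X_t^\star=X_{t-1}^\star$. (If $x_0=y_0$, there is no failure at the first step.) The probability of not having failed is $q_t$, since
\[
q_t\Big(1-\min\Big\{1,\frac{L\epsilon_t}{2q_t}\Big\}\Big)=q_{t+1}\qquad(t<N).
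\]
It follows that $\E_K\|e_0\|=\epsilon_0$ and $\E_K\|e_0\|_P=\rho\epsilon_0$. For $1\le t<N$ we get $\E_K\|e_t\|_P=\epsilon_t$ and $\E_K\|X_t^\star-X_{t-1}^\star\|_P=C$, and both vanish for $t\ge N$. By \eqref{eq:eps}, Assumption~\ref{as:iss} holds. Finally, $D^\pi=(1-\gamma)\sum_t\gamma^t(1-q_t)=\Gamma$. \qed

\subsection{Proof of Theorem \ref{th:sim}}\label{ap:sim}

Let $b_t=\E_K[M_t\|e_t\|_P]$, so that $b_0=d_0$. The triangle inequality and $M_{t+1}\le M_t$ give
\[
b_{t+1}\le\E_K\big[M_t\|X_{t+1}-X_t^\star\|_P\big]+\E_K\big[M_{t+1}\|X_{t+1}^\star-X_t^\star\|_P\big]\le\alpha b_t+d_{t+1}.
\]
The last step uses Assumption~\ref{as:contr} for the first term and \eqref{eq:dom} for the second. Hence $b_k\le\sum_{i\le k}\alpha^{k-i}d_i$, and \eqref{eq:tv} gives the first claim as in Appendix~\ref{ap:exact}. Dropping the minimum,
\[
V_R^\pi-V_K^\pi\le\frac{BL}{1-\gamma}\sum_{k\ge0}\gamma^{k+1}\sum_{i\le k}\alpha^{k-i}d_i=\lambda\sum_{i\ge0}\gamma^id_i ,
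\]
which is \eqref{eq:penalty}.

For sharpness, take $m=1$ and $P=1$. Let the initial outer state have reward $B$. With probability $\min\{1,L|x|/2\}$ it moves to an absorbing state of reward $-B$, and otherwise it stays put. Use the loop \eqref{eq:prop}, the command $0$ and $X_0=x_0>0$. Then $\sum_i\gamma^id_i=x_0$. For small $x_0$,
\[
\frac{V_R^\pi-V_K^\pi}{x_0}=\frac{2B}{x_0}\sum_{t\ge1}\gamma^t\Big(1-\prod_{k<t}\big(1-\tfrac L2\alpha^kx_0\big)\Big),
\]
which tends to $\lambda$ as $x_0\to0$ by dominated convergence. \qed

\subsection{Proof of Theorem \ref{th:second}}\label{ap:second}

We need a one-step estimate, which bounds a second difference by a standard deviation.

\begin{lemma}\label{le:reflect}
Let Assumption~\ref{as:smooth} hold. Fix $(s,a)$ and a bounded universally measurable function $v$ on $\mathcal S$. Let $\bar v(x)$ and $\sigma(x)^2$ be its mean and variance under $\PP_R(\cdot\mid s,a,x)$. For $x,y\in\X$, let $z$ be a point of $\X$ nearest to $2y-x$, and let $\omega=\|2y-x-z\|$. If $\chi:=\ell\omega+(\kappa+11\ell^2)\|y-x\|^2<1$, then
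\[
|2\bar v(y)-\bar v(x)-\bar v(z)|\le\sigma(x)\,\chi .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:lemma}.\end{proof}

For a discounted Borel model with bounded rewards, $V^\star$ is universally measurable, it satisfies Bellman's equation, and $V_R^\star=\E V^\star(S_0)$ \cite[Chapter 9]{bs}. Define
\[
v=\frac12+\frac{1-\gamma}{2B}V^\star\in[0,1],\qquad\bar r_t=\frac12+\frac{r(S_t,A_t)}{2B}\in[0,1].
\]
Let $\bar v_t(x)$ be the mean of $v$ under $\PP_R(\cdot\mid S_t,A_t,x)$, and let $\sigma_t^2$ be its variance at $x=X_t$. Bellman's equation gives
\begin{equation}\label{eq:gap}
G_t(x):=v(S_t)-(1-\gamma)\bar r_t-\gamma\bar v_t(x)\ge0\qquad\text{for all }x\in\X,
\end{equation}
and by definition $\eta=\sum_t\gamma^t\E_KG_t(X_t^\star)$. Since $\E_K[v(S_{t+1})\mid\F_t]=\bar v_t(X_t)$, telescoping yields the performance difference identity (cf.~\cite{kl})
\begin{equation}\label{eq:pd}
\frac{1-\gamma}{2B}\big(V_R^\star-V_K^\pi\big)=\sum_{t\ge0}\gamma^t\,\E_KG_t(X_t).
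\end{equation}
Together with \eqref{eq:gap}, this proves the left inequality in \eqref{eq:second}.

\emph{Reflection.} Let $z$ be a point of $\X$ nearest to $2X_t^\star-X_t$. Since $G_t(z)\ge0$,
\[
G_t(X_t)\le G_t(X_t)+G_t(z)=2G_t(X_t^\star)+\gamma\big(2\bar v_t(X_t^\star)-\bar v_t(X_t)-\bar v_t(z)\big).
\]
If $\chi_t<1$, Lemma~\ref{le:reflect} bounds the bracket by $\sigma_t\chi_t$. If $\chi_t=1$, we use instead $G_t(X_t)\le G_t(X_t^\star)+\gamma$. In both cases
\begin{equation}\label{eq:step}
G_t(X_t)\le2G_t(X_t^\star)+\gamma\sigma_t\chi_t+\gamma\chi_t^q .
\end{equation}

\emph{Total variance.} We adapt the argument of \cite{lh,amk} to the reduced order value function along the deployed trajectory. By \eqref{eq:gap} at $x=X_t$,
\[
0\le1-v(S_t)\le(1-\gamma)+\gamma\big(1-\bar v_t(X_t)\big).
\]
Convexity of the square gives $(1-v(S_t))^2\le1-\gamma+\gamma(1-\bar v_t(X_t))^2$. With $c_t=\E_K(1-v(S_t))^2$, it follows that
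\[
\gamma\,\E_K\sigma_t^2=\gamma c_{t+1}-\gamma\,\E_K\big(1-\bar v_t(X_t)\big)^2\le\gamma c_{t+1}-c_t+1-\gamma .
\]
Multiplying by $\gamma^t$ and summing,
\begin{equation}\label{eq:var}
\sum_{t\ge0}\gamma^{t+1}\E_K\sigma_t^2\le1-c_0\le1 .
\end{equation}

\emph{Summation.} For $q>1$ let $q'=q/(q-1)\ge2$. Since $\sigma_t\le1$, we have $\sigma_t^{q'}\le\sigma_t^2$. H\"older's inequality and \eqref{eq:var} give
\[
\sum_{t\ge0}\gamma^{t+1}\E_K[\sigma_t\chi_t]\le\Big(\sum_{t\ge0}\gamma^{t+1}\E_K\sigma_t^{q'}\Big)^{1/q'}\Lambda_q\le\Lambda_q .
\]
For $q=1$ the same bound follows from $\sigma_t\le1$. Inserting \eqref{eq:step} into \eqref{eq:pd} now proves \eqref{eq:second}.

Finally, let $\pi$ be optimal. The same telescoping in the reduced order model gives $\E_RG_t(X_t^\star)=0$ for all $t$. The variable $G_t(X_t^\star)$ is a nonnegative function of $Y_t$, so \eqref{eq:dom} gives $\E_K[M_tG_t(X_t^\star)]=0$. Because $f>0$, the last part of Proposition~\ref{pr:overlap} shows that $M_t>0$ almost surely. Hence $\eta=0$. \qed

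\subsection{Proof of Theorem \ref{th:rates}}\label{ap:rates}

\emph{Upper bounds.} Since $D^\pi\le1$, Theorem~\ref{th:second} gives $D^\pi\le2\Lambda_q$. Let $b_t=\ell\|e_t\|$, so that $\E_Kb_t^s\le\delta^s$ for $0<s\le p$.
\begin{itemize}
\item In $\mathcal C_1$ we have $\chi_t\le\min\{1,b_t+12b_t^2\}\le4b_t$. Taking $q=\min\{p,2\}$ gives $\Lambda_q\le4H^{1/q}\delta$.
\item In $\mathcal C_2$ with $p\ge2$ we have $\chi_t\le12b_t^2$. Taking $q=\min\{p,4\}/2$ gives $\Lambda_q\le12H^{1/q}\delta^2$.
\item In $\mathcal C_2$ with $p\le2$ we have $\chi_t\le\min\{1,12b_t^2\}\le12b_t^p$. Hence $\Lambda_1\le12H\delta^p$.
\end{itemize}

\emph{Construction.} Let $n=\lceil H\rceil$. Since $\gamma^H=(1+1/H)^{-H}\ge1/e$ and $\gamma\ge\frac12$, we have $\gamma^n\ge\frac16$. Fix an amplitude $b>0$ and a random set $J$ of times, both chosen below. The set $J$ is empty, a singleton in $\{0,\dots,n-1\}$, or all of $\mathbb N=\{0,1,\dots\}$. Let $k_t=|J\cap[0,t)|$.

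For $j=2$ take $\X=\R$ and signs $\varsigma_t=1$. For $j=1$ take $\X=[-\alpha b,b]$ and $\varsigma_t=(-1)^{k_t}$. Define
\[
x_0=0,\qquad y_t=x_t+\varsigma_tb\,\mathbf 1\{t\in J\},\qquad x_{t+1}=\alpha x_t+(1-\alpha)y_t .
\]
When $j=1$, $x_t$ equals $0$ for even $k_t$ and $(1-\alpha)b$ for odd $k_t$. So for $t\in J$, $y_t$ is the endpoint $b$ if $\varsigma_t=1$ and the endpoint $-\alpha b$ if $\varsigma_t=-1$.

There is a single outer action, and the inner loop is \eqref{eq:prop} with $X_0=0$. The outer state is $(t,J,Z_t)$ with $Z_0=0$, and the reward is $B\operatorname{sign}(Z_t)$. Under input $x$,
\[
Z_{t+1}=Z_t+w_t\big(g_t(x)+W_t\big),\qquad
g_t(x)=\begin{cases}\varsigma_t\ell(x-y_t),&j=1\text{ and }t\in J,\\ e^{-\ell^2(x-y_t)^2/2}-1,&\text{otherwise}.\end{cases}
\]
Here the $W_t$ are independent standard Gaussians, $w_t=1$ for $t\in J$, and $w_t=2^{-t-1}$ for $t\notin J$. Since $|g_t'|\le\ell$ and $|g_t''|\le\ell^2$, Assumption~\ref{as:smooth} holds with $\kappa=\ell^2$.

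On $\X$ we have $g_t\le0$, with equality only at $y_t$. Commanding $y_t$ therefore maximizes all later values of $Z$ pathwise, and any other command strictly lowers the next expected reward. So $y_t$ is the unique optimal command. When this policy is deployed, $X_t=x_t$ and $|e_t|=b\,\mathbf 1\{t\in J\}$.

\emph{The loss.} We have $g_t(x_t)=-\mu\mathbf 1\{t\in J\}$, where $\mu=\ell b$ for $j=1$ and $\mu=1-e^{-\ell^2b^2/2}$ for $j=2$. In both cases $\mu\ge\frac13\min\{1,(\ell b)^j\}$. Given $J$ and $t\ge1$, the variable $Z_t$ is Gaussian in both systems, with variance $s_t^2=\sum_{i<t}w_i^2\le k_t+\frac13$. Its mean is $0$ in the reduced order model and $-k_t\mu$ in the full state system. With $\Phi$ the standard normal distribution function,
\[
D^\pi=(1-\gamma)\sum_{t\ge1}\gamma^t\,\E\big[\Phi(k_t\mu/s_t)-\tfrac12\big].
\]
As $k_t$ is an integer, $k_t/s_t\ge\frac{\sqrt3}2\sqrt{k_t}$. By concavity, $\Phi(\frac{\sqrt3}2u)-\frac12\ge\frac14\min\{1,u\}$ for $u\ge0$. Keeping only the terms $t\ge n$ gives
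\begin{equation}\label{eq:lower}
D^\pi\ge\frac{\gamma^n}4\,\E\min\{1,\mu\sqrt{k_n}\}\ge\frac1{72}\,\E\min\big\{1,(\ell b)^j\sqrt{k_n}\big\}.
\end{equation}
Let $\tau$ be uniform on $\{0,\dots,n-1\}$. Each of the following choices satisfies \eqref{eq:moment}.
\begin{itemize}
\item For $p\ge2j$, take $J=\mathbb N$ and $b=\epsilon$. The last expectation in \eqref{eq:lower} is $\min\{1,\sqrt n\,\delta^j\}$.
\item For $j\le p\le2j$, take $J=\{\tau\}$ and $b=n^{1/p}\epsilon$. The expectation is $\min\{1,n^{j/p}\delta^j\}$.
\item For $p\le j$, take $b=1/\ell$. Let $J=\{\tau\}$ with probability $\min\{1,n\delta^p\}$, and $J=\emptyset$ otherwise. The expectation is $\min\{1,n\delta^p\}$.
\end{itemize}
Since $n\ge H$, the lower bounds follow. \qed

\medskip
Consider the instance with $j=2$ and $J=\mathbb N$. Its command is a ramp of slope $C=(1-\alpha)\epsilon$, so the rate $\sqrt H\delta^2$ is also sharp in terms of $C/(1-\alpha)$. Now append an unrewarded coordinate with increments $\ell(x-y_t)+W_t'$, where the $W_t'$ are further independent standard Gaussians. The loss is unchanged, and Assumption~\ref{as:smooth} holds with $\sqrt2\ell$ in place of $\ell$. At time $n$ the two laws of the new coordinate are at total variation distance $2\Phi(\delta\sqrt n/2)-1$. This is the example announced after Theorem~\ref{th:rates}.

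\subsection{Proof of Lemma \ref{le:reflect}}\label{ap:lemma}

Let $b=\ell\|y-x\|$. From $11b^2\le\chi<1$ we get $b<\frac13$. Since $y\in\X$, we have $\omega\le\|y-x\|$, and so $\|z-x\|\le3\|y-x\|$. Put $u=g(y)-g(x)$ and $u'=g(z)-g(x)$. Then $\|u\|\le b$ and $\|u'\|\le3b<1$. By Assumption~\ref{as:smooth}(a),
\[
\|2u-u'\|\le\|2g(y)-g(x)-g(2y-x)\|+\|g(2y-x)-g(z)\|\le\kappa\|y-x\|^2+\ell\omega .
\]
Consider
\[
\Delta:=2R_u-1-R_{u'}=(2u-u')^\top\zeta+2(R_u-1-u^\top\zeta)-(R_{u'}-1-u'^\top\zeta).
\]
Assumption~\ref{as:smooth}(b) gives $\|\Delta\|_{L^2(f)}\le\|2u-u'\|+2b^2+9b^2\le\chi$. Also $\int\Delta f=0$.

Let $\phi(w)=v(F(s,a,g(x)+w))$. A change of variables gives $\bar v(y)=\int\phi R_uf$ and $\bar v(z)=\int\phi R_{u'}f$. Therefore
\[
2\bar v(y)-\bar v(x)-\bar v(z)=\int\phi\,\Delta f=\int\big(\phi-\bar v(x)\big)\Delta f .
\]
Since $\|\phi-\bar v(x)\|_{L^2(f)}=\sigma(x)$, the Cauchy--Schwarz inequality completes the proof. \qed

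\end{document}
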